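\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,fullpage,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Vcr}{\Var_{\mathrm{cr}}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\bf Stratifying two-stage experiments \\ on covariates that vary within households}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-stage experiment, households are randomized and one member of each treated household then receives treatment. Basse and Feller observe that such an experiment cannot be stratified in the usual way on a covariate, such as gender or grade, that differs between members of a household. We ask whether the guarantee that stratification provides can still be had, and at what cost. We first show that exact stratification, even when feasible, can make the standard estimators inconsistent. We then construct a design that keeps the original assignment probabilities and, on every draw, puts the treated, spillover, and control counts of every stratum within $b$ of their targets. Whatever the outcomes and the number of strata, it inflates variances by a factor of at most $1+O(\xi^2/b^2)$, plus a term that vanishes with the sample size. Here $\xi^2$ is the largest household size when siblings fall in different strata. The design exists once $b$ exceeds a constant multiple of $\xi$, and both this threshold and the variance cost are optimal up to constants. The construction averages a measure-preserving flow over time, and it also gives a version of the Koml\'os theorem whose covariance bound approaches that of independent signs. Finally, we prove a central limit theorem and give a conservative, regression-based variance estimator, again for any number of strata.
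\end{abstract}

\section{Introduction}

Stratification makes a promise that holds on every draw: each arm receives its share of each stratum, up to rounding. It is also safe. With strata of $d$ units and exact shares, the variance of a difference in means exceeds its value under complete randomization by a factor of at most $d/(d-1)$, whatever the outcomes.

Two-stage designs for studying interference \citep{hudgens} seem to rule out this device for most covariates. In the design of \citet{bf}, households are assigned to treatment or control, and one member of each treated household is chosen at random. Those authors point out (Section~7 of the arXiv version) that one cannot run separate experiments for boys and girls, since a brother and sister must share a household assignment. They suggest stratifying on household summaries instead.

Their argument excludes the usual procedure, but leaves open whether some other randomization keeps the same promise. We make three contributions. First, we show that keeping the promise exactly can be ruinous. Households link strata together, and exact constraints can pass a single random choice along the whole population.

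Second, we show that a bounded tolerance removes the problem, and we find its cost. Consider households of at most $n$ members who belong to different strata. Holding every count within $b$ of its target is always possible once $b$ is of order $\sqrt n$. In large samples, the worst-case relative increase in variance is then of order $n/b^2$. Neither order can be improved, and neither depends on the number of strata.

Lastly, we show that Wald intervals remain valid under a version of the design, with a standard error from a household-level ridge regression.

Several literatures come close. \citet{liu} studies two-stage experiments that stratify clusters and then stratify units inside each cluster, whereas our strata cut across clusters. \citet{lu} rerandomize clusters using a fixed number of individual covariates. The cube method \citep{cube} preserves assignment probabilities, and the rounding argument of \citet{beck} gives a tolerance of order $n$, but neither controls the variance for arbitrary outcomes.

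Two lines of work do control it. For two-arm experiments, the Gram--Schmidt walk design \citep{gsw} has excess variance of order $n/b^2$ when each imbalance has \emph{standard deviation} at most $b$. Its bound on the largest of $K$ imbalances is of order $b\sqrt{\log K}$ and holds with high probability. \citet{bansal} gives a \emph{sure} tolerance of order $n$ and loses a constant factor in variance. Releasing his constraints earlier gives excess variance of order $n/b$. More recently, \citet{gfl} proved the Koml\'os conjecture \citep[see also][]{kl}, which makes a sure tolerance of order $\sqrt n$ possible, and \citet{ercan} constructs laws with prescribed marginals that combine such a bound with Gaussian comparisons and covariance bounds. To our knowledge, no earlier design has both a sure tolerance free of $K$ and the optimal order of excess variance. We use these rounding methods as a last step, after a new procedure has left them only a small fraction of the variance to work on.

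Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:cost} states the upper and lower bounds, Section~\ref{sec:design} describes the design, and Section~\ref{sec:inf} covers inference. Section~\ref{sec:disc} discusses limitations. All proofs are in the supplementary materials that follow it.

\subsection{Motivating example: Siblings in different grades}

The attendance study of \citet{rogers}, as analyzed by \citet{bf}, has 8,654 students in 3,876 households. A district running such a study might want each combination of grade and gender to be represented proportionally among treated students, their siblings, and controls. That gives 24 strata. One could stratify households by their full composition, but there are 300 possible compositions for two students and 2,600 for three, and the study has only 557 three-student households. Adding the school as a further factor would make the cells sparser still. We therefore want a guarantee that does not deteriorate as strata are added.

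\section{Setup and assumptions}\label{sec:setup}

\subsection{Assignment mechanism and estimators}

There are $N$ households, of sizes $2\le n_i\le n$. Exactly $N_1$ are treated and $N_0=N-N_1$ are controls. Write $p=N_1/N$ and $N_*=\min(N_0,N_1)\ge1$. Let $H_i$ indicate that household $i$ is treated and $Z_{ij}$ that its $j$th member is treated. Under partial and stratified interference, each individual has fixed potential outcomes $Y_{ij}(1,1)$, $Y_{ij}(1,0)$, and $Y_{ij}(0,0)$, for the treated, spillover, and control exposures.

Household $i$ receives one of the $n_i+1$ \emph{options} $j=0,\ldots,n_i$. We record the assignment as a vector $X$ with mean $\mu$, where
\[
X_{i0}=1-H_i,\quad X_{ij}=Z_{ij},\qquad \mu_{i0}=1-p,\quad \mu_{ij}=p/n_i\qquad(j\ge1).
\]
A \emph{design} is a distribution on assignments with exactly $N_1$ treated households such that $\E X=\mu$. The design of \citet{bf} uses complete randomization at both stages. We write $\Vcr$ for variances under it.

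Given estimand weights $w_i^*$, put $Y^w_{ij}=Nn_iw_i^*Y_{ij}$, with household average $\overline Y^w_i$. The unbiased estimators of \citet{bf} have the form $\widehat\tau=\ip yX/N$, where $y_{i0}=-\overline Y^w_i(0,0)/(1-p)$ and, for $j\ge1$,
\[
y_{ij}=\frac{Y^w_{ij}(1,1)}{p}\quad\text{(primary effect)},\qquad
y_{ij}=\frac{\sum_{k\ne j}Y^w_{ik}(1,0)}{p(n_i-1)}\quad\text{(spillover effect)}.
\]
They remain unbiased under every design. Our upper bounds hold for every vector $y$. They therefore cover household and individual weights, overall effects, and model-assisted estimators at once, and they do not rely on stratified interference.

\subsection{Stratification}

Individuals are partitioned into $K$ strata in any manner. Let $n_{is}$ be the number of members of household $i$ in stratum $s$, and let
\[
\xi^2=\max_i\sum_s n_{is}^2 .
\]
Thus $\xi\le n$ always, and $\xi^2$ is the largest household size if siblings never share a stratum. Let $MX\in\mathbb R^{3K}$ list the numbers of treated, spillover, and control individuals in each stratum. This is a linear function of $X$.

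\begin{definition}[Tolerance]
A design has \emph{tolerance} $b$ if $\|M(X-\mu)\|_\infty\le b$ with probability one. It is \emph{exactly stratified} if it has some tolerance $b<1$.
\end{definition}

Under exact stratification, each count equals its expectation rounded up or down.

\section{The variance cost of stratification}\label{sec:cost}

\subsection{Exact stratification}

Arrange an even number $K\ge4$ of strata in a ring. Link each pair of neighbors by $t$ two-person households, where $t$ is odd, so that $N=Kt$. Take $p=1/2$.

\begin{proposition}[Exact stratification can be inconsistent]\label{prop:ring}
This population admits exactly stratified designs. There are outcomes in $\{-1,1\}$, with no treatment effects, such that under every such design the primary and spillover estimators (with household or individual weights) satisfy $|\widehat\tau|\ge2K/N$ on every draw. For the same outcomes, $\Vcr(\widehat\tau)=4/(N-1)$.
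\end{proposition}

The variance ratio diverges once $K$ grows faster than $\sqrt N$. With strata of fixed size, the error does not shrink at all. So the caution of \citet{bf} is justified even where exact stratification is feasible.

\subsection{Stratification with a tolerance}

Our main result is that a bounded tolerance avoids this failure in every population.

\begin{theorem}[Upper bound]\label{th:main}
There is an absolute constant $C_0$ such that, for any households, any strata, any $N_1$, and any $b\ge\min(12n,78\xi)$, some design with tolerance $b$ satisfies
\[
\Var\ip yX\le\Big\{1+C_0\Big(\frac{\xi^2}{b^2}+N_*^{-2/3}\Big)\Big\}\Vcr\ip yX\qquad\text{for all }y .
\]
\end{theorem}

The design does not depend on the outcomes or on the estimand. The term $N_*^{-2/3}$ comes only from holding the number of treated households exactly at $N_1$.

For the converse, say that a household has \emph{shape} $(g,m)$ if it has $m$ members in each of $g$ strata. If all households have this shape, then $\xi^2=gm^2$, and household and individual weights coincide.

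\begin{theorem}[Lower bounds]\label{th:lower}
Fix a rational $p\in(0,1)$ and a shape $(g,m)$ with $gm\ge2$.
\begin{enumerate}[(a)]
\item For each $b\ge\xi$ there are arbitrarily large populations of this shape with the following property. For every design with tolerance $b$, there are outcomes with no treatment effects for which the primary and spillover estimators satisfy
\[
\Var(\widehat\tau)\ge\Big\{1+\frac{p(1-p)}{7}\,\frac{\xi^2}{b^2}\Big\}\Vcr(\widehat\tau)>0 .
\]
\item If $g-1$ is prime, there are arbitrarily large populations of this shape in which no design has tolerance below $\frac23\xi\sqrt{p(1-p)}$.
\end{enumerate}
\end{theorem}

For fixed $p$ and large $N$, then, the smallest tolerance that can always be promised has order $\xi$, and the worst-case cost of a tolerance $b$ has order $\xi^2/b^2$. The case $g=1$ is ordinary stratification on a household covariate. Letting the covariate vary within households therefore changes the worst-case cost only by a constant factor.

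The proof of Theorem~\ref{th:main} also applies to two-arm experiments with arbitrary bounded covariates. Throughout, $|\cdot|$ is the Euclidean norm.

\begin{corollary}[Sure balance for general covariates]\label{cor:signs}
There is an absolute constant $C_1$ such that, for any vectors $v_1,\ldots,v_N$ with $|v_i|\le1$ and any $b\ge88$, there is a random $\varepsilon\in\{-1,1\}^N$ with mean zero satisfying
\[
\Big\|\sum_i\varepsilon_iv_i\Big\|_\infty\le b\ \text{ on every draw},\qquad \Cov(\varepsilon)\preceq(1+C_1/b^2)I .
\]
\end{corollary}

\section{Constructing the design}\label{sec:design}

The design moves from $\mu$ to an assignment through a sequence of fractional assignments. Let $\PP$ be the set of $x=(x_1,\ldots,x_N)$ in which $x_i$ is a probability vector on the options of household $i$. Let $\PP_1\subset\PP$ be the subset with $\sum_ix_{i0}=N_0$. Put $C(x_i)=\diag(x_i)-x_ix_i^\top$, let $C(x)$ be the block diagonal matrix with these blocks, and define
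\[
q_x(y)=y^\top C(x)y .
\]
This is the variance of $\ip yX$ when households draw their options independently from $x$.

Form the matrix $A$ by adding two rows to $M$. In column $(i,j)$, the first new row has entry $\xi\,1\{j=0\}$ and the second has entry $1$. Write $a_{ij}$ for the columns of $A$ and $A_i$ for the block belonging to household $i$. With $D=\sqrt3\,\xi$,
\begin{equation}\label{eq:diam}
|a_{ij}-a_{ik}|\le D\qquad\text{for all }i,j,k .
\end{equation}
Indeed, two treated options differ by at most $4\le3\xi^2$ in squared norm. Option $0$ and a treated option differ by at most $1$, $\xi^2-1$, $\xi^2$, and $\xi^2$ in the treated, spillover, control, and added rows.

\subsection{An averaging round}

A round starts from $x\in\PP$ and has parameters $\alpha\in(0,1]$ and $\beta>0$. Independently for each household, draw $V_i(0)$ from the Dirichlet distribution with parameter $\alpha x_i$, on the support of $x_i$. Independently, draw a vector $W(0)$, with one coordinate per row of $A$, from the density
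\[
\rho(w)=\prod_k\frac2\beta\cos^2\Big(\frac{\pi w_k}{\beta}\Big),\qquad \|w\|_\infty<\beta/2 .
\]
Solve
\begin{equation}\label{eq:flow}
\dot W=A(V-x),\qquad \dot V_i=\alpha^{-1}C(V_i)A_i^\top\nabla\log\rho(W),
\end{equation}
and return the time average $x'=\int_0^1V(t)\,dt$.

The vector $W$ accumulates imbalance. As it nears the edge of its box, it tilts the households toward options that reverse that imbalance. The tilt is chosen so that the law of $(V,W)$ never changes. Households are therefore exactly independent at each instant, although their time averages are balanced.

\begin{proposition}[Properties of a round]\label{prop:round}
Let $A$ be any matrix satisfying \eqref{eq:diam}, and put $\ell=D^2/(\alpha\beta^2)$. The round is well defined, $x'\in\PP$, and $\E x'=x$. For all $y$ and $\gamma$:
\begin{enumerate}[(a)]
\item $\|A(x'-x)\|_\infty\le\beta$ on every draw, and $\E\ip\gamma{A(x'-x)}^2\le\beta^2|\gamma|^2$;
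\item $\Var\ip y{x'}\le q_x(y)/(1+\alpha)$;
\item $\E q_{x'}(y)\le q_x(y)(\alpha+\ell)/(1+\alpha)$;
\item $\E\ip y{x'-V(0)}^2\le10|AC(x)y|^2/\beta^2+3\ell q_x(y)$.
\end{enumerate}
\end{proposition}

Part (b) bounds the variance spent in the round and part (c) the variance left. With $\alpha=1$, each bound is about half of $q_x(y)$, and their sum exceeds $q_x(y)$ by only a fraction $\ell/2$. This is the source of the rate $\xi^2/b^2$.

The ingredients have precedents. Stationary auxiliary walks are used for balancing by \citet{lss} and by \citet{sv}, from whom we take the cosine density and the role of its Fisher information. Equation~\eqref{eq:flow} is a Hamiltonian system, as in \citet{hmc}, and its second half is a replicator equation \citep{hs}. What we add is the use of the time average as a rounding step, together with the bounds above.

\subsection{Final rounding}

Averaging rounds do not reach an actual assignment. We finish with a cruder method.

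\begin{proposition}[Rounding at constant cost]\label{prop:crude}
For every $x\in\PP_1$ there is a random assignment $X\in\PP_1$ with $\E X=x$, with $\|M(X-x)\|_\infty\le b_0$ on every draw, and with $\Var\ip yX\le\kappa q_x(y)$ for all $y$. One may take either
\[
\text{(a)}\ \ b_0=6n,\ \kappa=2,\qquad\text{or}\qquad\text{(b)}\ \ b_0=39\xi,\ \kappa=484 .
\]
\end{proposition}

Both parts adapt known methods to households. Part (a) follows \citet{bansal} and \citet{bg}. Applied to $x=\mu$, it already gives a design with tolerance $6n$ that at most doubles any variance. Part (b) combines the Koml\'os theorem with the binary rounding of \citet{lsv}; see \citet{ercan} for related statements. In Theorem~\ref{th:main}, part (b) is needed only when $b<12n$.

\subsection{The full design}

Choose a version of Proposition~\ref{prop:crude} with $b_0\le b/2$, a value $\alpha\in(0,1]$, and a budget $B$ with
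\[
0<B\le B_{\max}=\min(b/4,\ \xi N_*^{1/3}).
\]
Put $\beta_r=(B/5)(4/5)^r$ and $\ell_r=D^2/(\alpha\beta_r^2)$, and let $R$ be the first $r\ge0$ with $\ell_r>1/5$.
\begin{enumerate}
\item \emph{Average.} Start from $x^0=\mu$. For $r=0,\ldots,R-1$, obtain $x^{r+1}$ from $x^r$ by a round with parameters $\alpha$ and $\beta_r$, using fresh randomness.
\item \emph{Restore the number of treated households.} Let $\Delta=\sum_ix^R_{i0}-N_0$ and $\theta=B/(\xi N_*)$. Define $u$ by $u_{i0}=1$ and $u_{ij}=-1/n_i$ for $j\ge1$. Set
\[
x^*=(1-\theta)\big(x^R-\Delta u/N\big)+\theta\mu .
\]
\item \emph{Round.} Draw $X$ by applying Proposition~\ref{prop:crude} to $x^*$.
\end{enumerate}
Theorem~\ref{th:main} uses $\alpha=1$ and $B=B_{\max}$.

\section{Inference}\label{sec:inf}

Theorem~\ref{th:main} limits what stratification can lose. We now describe what it gains, and how to report uncertainty. As for the Gram--Schmidt walk \citep{gsw}, the answer involves a ridge regression. Define
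\[
\gamma_B=\arg\min_\gamma\big\{q_\mu(y-A^\top\gamma)+B^2|\gamma|^2\big\},\qquad
\sigma_B^2=q_\mu(y-A^\top\gamma_B)/N^2 .
\]
So $\sigma^2_B$ is the variance that the stratum counts leave unexplained. Our variance estimator is
\[
\widehat V=\frac1{N^2}\min_\gamma\Big\{\sum_{i,j}X_{ij}\big(y_{ij}-\ip{a_{ij}}\gamma\big)^2+B^2|\gamma|^2\Big\}.
\]
This regression has one row per household and uses only observed outcomes. The regressors are the household's realized counts by stratum and exposure, its arm, and a constant.

\begin{assumption}[Asymptotic regime]\label{as}
As $N\to\infty$, household sizes and the $Y^w_{ij}(h,z)$ are bounded, $p$ is bounded away from $0$ and $1$, and $b\to\infty$. The budget $B$ is drawn uniformly from $\{2^{-k}B_{\max}:1\le k\le J\}$, where $J\to\infty$, $\alpha\to0$, and $\alpha4^{-J}B_{\max}^2\to\infty$. Finally, $N\sigma_B^2$ is bounded away from zero, uniformly over these budgets.
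\end{assumption}

The tolerance may grow arbitrarily slowly, and suitable $J$ and $\alpha$ always exist. Drawing $B$ at random is what lets us avoid any condition on the number, sizes, or overlap of the strata.

\begin{theorem}[Asymptotic normality and conservative intervals]\label{th:clt}
Let $\tau=\E\widehat\tau$. Under Assumption~\ref{as}, the design has tolerance $b$, and $\Var(\widehat\tau)\le\{1+o(1)\}\Vcr(\widehat\tau)$. Moreover,
\[
(\widehat\tau-\tau)/\sigma_B\ \xrightarrow{d}\ N(0,1),\qquad
\sigma_B^2-o_p(1/N)\ \le\ \widehat V\ \le\ \widehat V_{\mathrm{BF}}+o(1/N),
\]
where $\widehat V_{\mathrm{BF}}=s_1^2/N_1+s_0^2/N_0$ is the estimator of \citet{bf}, formed from the sample variances of the relevant household averages of $Y^w$ in the two arms.
\end{theorem}

Hence $\widehat\tau\pm z_{1-\delta/2}\widehat V^{1/2}$ has asymptotic coverage at least $1-\delta$. An analyst who ignores the stratification and uses $\widehat V_{\mathrm{BF}}$ also obtains a valid interval.

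\section{Discussion}\label{sec:disc}

A two-stage experiment can be stratified on any individual covariate, provided that the counts may miss their targets by a bounded amount. The assignment probabilities and the point estimators stay the same. The worst-case cost in variance falls with the square of the tolerance, and with no tolerance it can be unbounded.

Our results have three limitations. First, the constant $C_0$ from our proof is large. For two-person households, the factor of two in Proposition~\ref{prop:crude}(a) is the better guarantee until $b$ reaches a few hundred. The best constant is open. Second, we assume that \eqref{eq:flow} is solved exactly. We have not analyzed numerical error or run simulations. Third, the central limit theorem needs $J$ and $1/\alpha$ to diverge, so the design it covers attains the optimal rate only up to a factor that grows arbitrarily slowly.

\appendix
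\section*{Supplementary materials}

\section{Two variance identities}

If $x'\in\PP$ is random with mean $x$, the law of total variance within each household gives
\begin{equation}\label{eq:total}
q_x(y)=\E q_{x'}(y)+\sum_i\Var\ip{y_i}{x_i'} .
\end{equation}

Next, let $d_i=\ip{y_i}{u_i}$, with average $\bar d$, and let $\omega_i^2$ be the variance of $y_{ij}$ for $j$ uniform on $\{1,\ldots,n_i\}$. Conditioning on the household assignments gives
\[
q_\mu(y)=p\sum_i\omega_i^2+p(1-p)\sum_id_i^2,\qquad
\Vcr\ip yX=p\sum_i\omega_i^2+\frac{Np(1-p)}{N-1}\sum_i(d_i-\bar d)^2 .
\]
Obtain $\tilde y$ by subtracting $\bar d$ from each $y_{i0}$. Then $\ip{y-\tilde y}x$ is constant on $\PP_1$, and
\begin{equation}\label{eq:center}
\ip{\tilde y}u=0,\qquad q_\mu(\tilde y)\le\min\{q_\mu(y),\ \Vcr\ip yX\}.
\end{equation}

\section{Proof of Proposition~\ref{prop:round}}

Discard the options with $x_{ij}=0$. Each $V_i$ then lies in an open simplex, which may be a single point. Write $\psi=\nabla\log\rho(W)$, $c_i=\alpha^{-1}A_i^\top\psi$, and $\bar c_i=\ip{V_i}{c_i}$, so that $\dot V_{ij}=V_{ij}(c_{ij}-\bar c_i)$.

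\paragraph{The flow exists and is stationary.} Along a solution,
\begin{equation}\label{eq:energy}
\frac d{dt}\Big\{\log\rho(W)+\alpha\sum_{i,j}x_{ij}\log V_{ij}\Big\}
=\ip\psi{A(V-x)}+\alpha\sum_i\ip{x_i-V_i}{c_i}=0 .
\end{equation}
The conserved quantity tends to $-\infty$ at the boundary of the state space. Each solution therefore stays in a compact set on which the vector field is smooth, and exists for all time.

The initial density $f$ is proportional to $\rho(w)\prod v_{ij}^{\alpha x_{ij}-1}$. By \eqref{eq:energy}, $\frac d{dt}\log f=-\sum_{i,j}(c_{ij}-\bar c_i)$. On the $i$th simplex, the field $v_{ij}(c_{ij}-\bar c_i)$ has divergence $\sum_j(c_{ij}-\bar c_i)$: its ambient divergence is this sum minus $\bar c_i$, and the normal direction accounts for the term $-\bar c_i$. Also, $\dot W$ does not depend on $W$. Thus $\frac d{dt}\log f$ and the divergence sum to zero. By Liouville's theorem, $(V(t),W(t))$ has density $f$ for every $t$. In particular $\E x'=x$, and $x'\in\PP$ by convexity.

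\paragraph{Parts (a) and (b).} We have $A(x'-x)=W(1)-W(0)$. Each $W(t)$ has independent, centered coordinates bounded by $\beta/2$, which gives (a). Dirichlet moments give
\[
\Cov V(t)=\frac{C(x)}{1+\alpha},\qquad \E C(V_i(t))=\frac{\alpha}{1+\alpha}C(x_i).
\]
The first identity and Jensen's inequality give (b).

\paragraph{Part (c).} Since $\psi_k=-(2\pi/\beta)\tan(\pi W_k/\beta)$, we have $\E\psi\psi^\top=(4\pi^2/\beta^2)I$. For a unit vector $\gamma$, the numbers $\ip\gamma{a_{ij}}$ have range at most $D$ within a household, so their variance under any probability vector $v$ is at most $D^2/4$. By Cauchy--Schwarz, $|A_iC(v)y_i|^2\le(D^2/4)\,y_i^\top C(v)y_i$. With $q_i=y_i^\top C(x_i)y_i$, this yields
\begin{equation}\label{eq:force}
\E|A_iC(V_i)y_i|^2\le\frac{D^2}4\,\frac{\alpha q_i}{1+\alpha}.
\end{equation}
Let $h(t)=\ip{y_i}{V_i(t)}$, so that $\dot h=\alpha^{-1}\ip\psi{A_iC(V_i)y_i}$. At each fixed time $V$ and $W$ are independent. Hence $\E\dot h(t)^2=\E\dot h(0)^2\le\pi^2\ell q_i/(1+\alpha)$, and
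\[
\Var h(0)-\Var\int_0^1h
=\frac12\int_0^1\!\!\int_0^1\E\{h(t)-h(s)\}^2\,ds\,dt
\le\frac{\E\dot h(0)^2}{12}\le\frac{\ell q_i}{1+\alpha}.
\]
So $\Var\ip{y_i}{x_i'}\ge(1-\ell)q_i/(1+\alpha)$, and (c) follows from \eqref{eq:total}.

\paragraph{Part (d).} We have $x'-V(0)=\int_0^1(1-t)\dot V(t)\,dt$. By Minkowski's inequality and stationarity,
\[
\E\ip y{x'-V(0)}^2\le\tfrac14\E\ip y{\dot V(0)}^2=\frac{\pi^2}{\alpha^2\beta^2}\,\E\Big|\sum_iA_iC(V_i)y_i\Big|^2 .
\]
The summands are independent, and their sum has mean $\frac\alpha{1+\alpha}AC(x)y$. By \eqref{eq:force}, the last expectation is at most $\alpha^2|AC(x)y|^2+\alpha D^2q_x(y)/4$. This gives (d). \qed

\section{Proof of Proposition~\ref{prop:crude}}

\paragraph{Part (a).} We build a martingale in $\PP_1$. At the current point $x$, call household $i$ \emph{live} if $x_i$ has at least two positive entries. Suppose there are $L\ge1$ live households. For each, let $\delta_i$ be the difference of the unit vectors of two such entries. Call a stratum \emph{protected} if more than $6n$ of its members are in live households. The number $k$ of protected strata is less than $L/6$.

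Let $S\subset\mathbb R^L$ be the space of $c$ for which the direction $\sum_ic_i\delta_i$ preserves $\sum_ix_{i0}$ and the treated and control counts of all protected strata. It then preserves their spillover counts as well. We claim that $\dim S\ge L/2$. If $k\ge1$, there are $2k+1\le3k<L/2$ constraints. If $k=0$ and $L\ge2$, there is one. If $L=1$, the live household has $x_{i0}=0$ because $N_0$ is an integer, so the one constraint is vacuous.

There is a positive semidefinite $U$ of trace one, with range in $S$, such that $U\preceq2\diag U$. Otherwise the minimax theorem gives a positive semidefinite $G$ with $c^\top Gc>2c^\top(\diag G)c$ for all unit $c\in S$. After a small perturbation we may take $G$ positive definite. Its correlation matrix then has at least $L/2$ eigenvalues above $2$, which is impossible since its trace is $L$.

Write $U=\sum_lc^l(c^l)^\top$ with nonzero $c^l\in S$. Let $t_l^+,t_l^->0$ be the longest steps from $x$ along $\pm\sum_ic^l_i\delta_i$ that remain in $\PP$. Choose $l$ with probability proportional to $1/(t_l^+t_l^-)$, and move to one of the two endpoints so that the mean displacement is zero. Given $l$, the step length has second moment $t_l^+t_l^-$. The coefficient vector of the move therefore has covariance proportional to $U$. By \eqref{eq:total}, the new point $x'$ satisfies
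\[
\Var\ip y{x'}\le2\sum_i\Var\ip{y_i}{x'_i}=2\{q_x(y)-\E q_{x'}(y)\}.
\]
Each move sets another coordinate to zero for good, so the process ends at an assignment. Summing over moves gives $\kappa=2$. A stratum's counts do not change while it is protected. After that, at most $6n$ of its members are in live households, and each changes any count by at most one in total.

\paragraph{Part (b).} We use Theorem~1.1 of \citet{gfl}: any finite family of vectors of Euclidean norm at most one, in any dimension, has a signed sum of maximum norm less than $3\sqrt{2\pi}$.

We first show that for $|v_1|,\ldots,|v_L|\le1$ there are random signs with
\begin{equation}\label{eq:komlos}
\E\varepsilon=0,\qquad\Big\|\sum_l\varepsilon_lv_l\Big\|_\infty\le11\ \text{ on every draw},\qquad\E\varepsilon\varepsilon^\top\preceq121I .
\end{equation}
Let $G$ be positive definite, with indices ordered so that $G_{11}\ge\cdots\ge G_{LL}$. Write $G=T^\top T$ with $T$ upper triangular, and divide row $k$ of $T$ by $\sqrt{G_{kk}}$. Column $l$ of the result has squared norm $\sum_{k\le l}T_{kl}^2/G_{kk}\le1$. Stack this column on $v_l$. Since $\sqrt2\cdot3\sqrt{2\pi}<11$, the cited theorem gives signs with $\|\sum\varepsilon_lv_l\|_\infty\le11$ and $|(T\varepsilon)_k|\le11\sqrt{G_{kk}}$ for all $k$. Thus $\varepsilon^\top G\varepsilon\le121\operatorname{tr}G$. There are finitely many signings, so the conclusion extends to semidefinite $G$. The minimax theorem and a random global sign now give \eqref{eq:komlos}.

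Suppose that $x\in\PP_1$ and $2^rx$ is integral, with $r\ge1$. Call a coordinate odd if $2^rx_{ij}$ is odd. Each household has an even number of odd coordinates, and we pair them. The number of pairs containing an option $0$ is even, and we join those pairs two at a time. This yields vectors $\delta_l$ with entries in $\{0,\pm1\}$ whose supports have size at most four and partition the odd coordinates. We choose the signs so that each $\delta_l$ sums to zero within every household and over the options $0$. By \eqref{eq:diam}, $|M\delta_l|\le2D$.

Apply \eqref{eq:komlos} to the vectors $M\delta_l/(2D)$, and move to $x'=x+2^{-r}\sum_l\varepsilon_l\delta_l$. Then $x'\in\PP_1$, the vector $2^{r-1}x'$ is integral, and each count changes by at most $22D\,2^{-r}$. Odd coordinates are at least $2^{-r}$, so
\[
\Var\ip y{x'}\le121\cdot4^{-r}\sum_l\ip y{\delta_l}^2
\le484\cdot4^{-r}\sum_{(i,j)\text{ odd}}\big(y_{ij}-\ip{y_i}{x_i}\big)^2\le484\cdot2^{-r}q_x(y).
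\]
Repeat until the point is integral. By \eqref{eq:total}, the expectation of $q$ does not increase, so summing over $r$ gives $\kappa=484$ and tolerance $22D<39\xi$.

By part (a), $\PP_1$ is a convex hull of assignments, so dyadic points are dense in it. Taking limits of laws on the finite set of assignments handles general $x$. In both parts, the admissible laws form a compact set with closed graph in $x$, so they can be chosen measurably. \qed

\section{Proofs of Theorem~\ref{th:main} and Corollary~\ref{cor:signs}}

We allow general $\alpha$ and $B$, for later use.

\paragraph{Step 1.} The $x^r$ form a martingale, and $\|A(x^R-\mu)\|_\infty\le\sum_r\beta_r\le B$. Define $c_0=1$ and $c_{r+1}=c_r(\alpha+\ell_r)/(1+\alpha)$. Proposition~\ref{prop:round}(c) gives $\E q_{x^r}(y)\le c_rq_\mu(y)$. For $r<R$ we have $c_{r+1}\le\frac35c_r$, while $\ell_{r+1}=\frac{25}{16}\ell_r$. Hence $c_r\ell_r\le(15/16)^r\ell_0$ for $r\le R$. It follows that $c_R\le5c_R\ell_R\le5\ell_0$ and
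\[
\sum_{r<R}\frac{c_r}{1+\alpha}=\sum_{r<R}\Big(c_r-c_{r+1}+\frac{c_r\ell_r}{1+\alpha}\Big)\le1+16\ell_0 .
\]
With Proposition~\ref{prop:round}(b), we obtain for every $y$
\begin{equation}\label{eq:step1}
\Var\ip y{x^R}\le(1+16\ell_0)q_\mu(y),\qquad\E q_{x^R}(y)\le5\ell_0q_\mu(y).
\end{equation}

\paragraph{Step 2.} We have $\theta\le N_*^{-2/3}\le1$. The first added row of $A$ gives $|\Delta|\le B/\xi=\theta N\min(p,1-p)$. Hence $\nu=\theta\mu-(1-\theta)\Delta u/N$ satisfies $0\le\nu\le2\theta\mu$ coordinatewise. It follows that $x^*=(1-\theta)x^R+\nu$ lies in $\PP$. By construction it lies in $\PP_1$ and has mean $\mu$.

Each entry of $Mu$ is at most the size of its stratum in absolute value, and that size is at most $N\xi$. So $\|M(x^*-\mu)\|_\infty\le2B$. A variance is at most the mean square about any point, so by \eqref{eq:total} and \eqref{eq:step1},
\begin{align}
\E q_{x^*}(y)&\le\E\sum_{i,j}\big(x^R_{ij}+2\theta\mu_{ij}\big)\big(y_{ij}-\ip{y_i}{x_i^R}\big)^2\notag\\
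&=\E q_{x^R}(y)+2\theta\Big\{q_\mu(y)+\sum_i\Var\ip{y_i}{x_i^R}\Big\}\le(5\ell_0+4\theta)q_\mu(y).\label{eq:left}
\end{align}

\paragraph{Step 3.} The output is a design with tolerance $2B+b_0\le b$. Since $\ip{\tilde y}u=0$, we have $\ip{\tilde y}{x^*-\mu}=(1-\theta)\ip{\tilde y}{x^R-\mu}$. Conditioning on $x^*$ gives
\begin{equation}\label{eq:final}
\Var\ip yX=\Var\ip{\tilde y}X\le\big\{1+(16+5\kappa)\ell_0+4\kappa\theta\big\}\,q_\mu(\tilde y),\qquad\ell_0=\frac{75\xi^2}{\alpha B^2}.
\end{equation}
For $\alpha=1$ and $B=B_{\max}$, we have $\ell_0\le1200\xi^2/b^2+75N_*^{-2/3}$. Theorem~\ref{th:main} now follows from \eqref{eq:center}. \qed

\paragraph{The corollary.} Give each unit two equally likely options with columns $\pm v_i$, so that $D=2$. Run Step~1 with $\alpha=1$ and $B=b/2$, so that $\ell_0=400/b^2$, and omit Step~2. Finish with the binary rounding of Proposition~\ref{prop:crude}(b), without joining pairs. That argument used only \eqref{eq:diam}, and it adds at most $22D=44\le b/2$ to the imbalance. By \eqref{eq:step1}, $\Cov(\varepsilon)\preceq\{1+(16+5\cdot484)\ell_0\}I$. \qed

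\section{Proofs of the lower bounds}

In both proofs, all potential outcomes in household $i$ equal one number $v_i$, with $\sum_iv_i=0$. The primary and spillover estimators then coincide, and
\begin{equation}\label{eq:null}
\widehat\tau=\frac{\sum_i(H_i-p)v_i}{Np(1-p)},\qquad\Vcr(\widehat\tau)=\frac{|v|^2}{N(N-1)p(1-p)} .
\end{equation}

\paragraph{Proof of Proposition~\ref{prop:ring}.} Let link $s$ consist of the households joining strata $s$ and $s+1$. For existence, toss a fair coin to treat either all even links or all odd links. In each treated link, divide the treated members between its two strata as evenly as possible, uniformly at random. This design has tolerance $1/2$.

Now take any exactly stratified design, and let $T_s$ be the number of treated households in link $s$. The control count of stratum $s$ has integer expectation $t$, so $T_{s-1}+T_s=t$. Thus $T_s-t/2=(-1)^sU$ for a single random variable $U$, and $|U|\ge1/2$ because $t$ is odd. Put $v_i=(-1)^s$ on link $s$. Then \eqref{eq:null} gives $\widehat\tau=4KU/N$ and $\Vcr(\widehat\tau)=4/(N-1)$. \qed

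\paragraph{Proof of Theorem~\ref{th:lower}.} Let $k\ge g-1$ be prime. A \emph{block} has one household for each of the $k^2$ points of the affine plane over $\mathbb F_k$. Choose $g$ of the $k+1$ parallel classes of lines. The chosen lines are the strata, and each household has $m$ members in each chosen line through its point. The population is a disjoint union of many blocks, with $pN$ an integer.

Fix a design with tolerance $b$ and a block, and let $h=(H_i-p)$ on that block, so that $\E|h|^2=k^2p(1-p)$. Let $\Pi_j$ be the projection onto vectors that are constant on each line of class $j$. The control counts force the sum of $h$ over each chosen line to be at most $b/m$ in absolute value. Hence $|\Pi_jh|^2\le b^2/m^2$. Lines of different classes meet in exactly one point, so the mean-zero parts of the ranges of the $\Pi_j$ are orthogonal. Each has dimension $k-1$.

For (b), take $k=g-1$. These subspaces and the constants then span $\mathbb R^{k^2}$, so $k^2p(1-p)\le gb^2/m^2$. That is, $b^2\ge(k/g)^2\xi^2p(1-p)$, and $k/g\ge2/3$.

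For (a), put $a=b^2/\{m^2p(1-p)\}\ge4g$. By Bertrand's postulate, we can choose a prime $k$ between $2(a+1)$ and $4(a+1)$. Let $\lambda p(1-p)$ be the largest eigenvalue of $\Cov(H)$ over the whole population. Split $h$ between the sum of the $g$ subspaces and its orthogonal complement. Taking expectations gives
\[
k^2\le ga+\lambda\{k^2-g(k-1)\}.
\]
Therefore
\[
\lambda-1\ge\frac{g(k-1-a)}{k^2}\ge\frac{3g}{16(a+1)}\ge\frac{3g}{20a}=\frac{3p(1-p)\xi^2}{20b^2}.
\]
Take $v$ to be a leading eigenvector of $\Cov(H)$. It sums to zero because $\sum_iH_i$ is fixed. By \eqref{eq:null}, $\Var(\widehat\tau)/\Vcr(\widehat\tau)=\lambda(N-1)/N$. Since $3/20>1/7$, the claim holds once there are enough blocks. \qed

\section{Proof of Theorem~\ref{th:clt}}

The $y_{ij}$ and $|a_{ij}|$ are bounded, so $q_\mu(y)=O(N)$. Uniformly over the possible budgets, $B\to\infty$, $B^2=o(N)$, $\ell_0\to0$, and $\theta\to0$. The tolerance and variance claims follow from Step~3, \eqref{eq:final}, and \eqref{eq:center}, because $\E(X\mid B)=\mu$.

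\paragraph{Most budgets have a small penalty.} Let $s_k$ be the nonzero singular values of $AC(\mu)^{1/2}$. Let $\eta_k$ be the coordinates of $C(\mu)^{1/2}y$ along the corresponding right singular vectors. Then
\[
B^2|\gamma_B|^2=\sum_k\eta_k^2\frac{B^2s_k^2}{(B^2+s_k^2)^2}.
\]
Each fraction is at most $\min(B^2/s_k^2,s_k^2/B^2)$, whose sum over the budgets is at most $8/3$. Thus $\E(B^2|\gamma_B|^2)\le8q_\mu(y)/(3J)=o(N)$. By Markov's inequality, it suffices to prove the remaining claims along deterministic sequences of budgets with $B^2|\gamma_B|^2=o(N)$.

\paragraph{Normality.} Let $z=y-A^\top\gamma_B$. Then $q_\mu(z)\le q_\mu(y)$, and the normal equations give $AC(\mu)z=B^2\gamma_B$. For large $N$ we have $R\ge1$. Let $V(0)$ be the Dirichlet draw of the first round, and write
\begin{align*}
N(\widehat\tau-\tau)={}&\ip y{X-x^*}+\ip y{x^*-x^R}+\ip{\gamma_B}{A(x^R-\mu)}\\
&+\ip z{x^R-x^1}+\ip z{x^1-V(0)}+\ip z{V(0)-\mu}.
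\end{align*}
The second moments of the first five terms have the following bounds, each of which is $o(N)$.
\begin{enumerate}
\item $\kappa(5\ell_0+4\theta)q_\mu(y)$, by \eqref{eq:left}.
\item $O(\theta^2N+B^2)$, by \eqref{eq:step1} and $x^*-x^R=-\theta(x^R-\mu)-(1-\theta)\Delta u/N$.
\item $\sum_r\beta_r^2|\gamma_B|^2\le B^2|\gamma_B|^2$, by Proposition~\ref{prop:round}(a).
\item $\sum_{1\le r<R}c_rq_\mu(z)\le\frac52(\alpha+\ell_0)q_\mu(z)$, by Proposition~\ref{prop:round}(b).
\item $250B^2|\gamma_B|^2+3\ell_0q_\mu(z)$, by Proposition~\ref{prop:round}(d).
\end{enumerate}
The last term is a sum of independent, centered household contributions. Each is bounded by $O(1+|\gamma_B|)=o(\sqrt N)$, and their total variance $N^2\sigma_B^2/(1+\alpha)$ is of order $N$. Lindeberg's theorem gives the normal limit.

\paragraph{Variance estimation.} Let $F_X(\gamma)$ be the objective that defines $N^2\widehat V$. Let $\gamma^\circ$ minimize its expectation $F_\mu$, and put $z^\circ=y-A^\top\gamma^\circ$. Comparison with $\gamma=0$ gives $\sum\mu_{ij}(z_{ij}^\circ)^2=O(N)$ and $|\gamma^\circ|^2=O(N/B^2)$. In particular, $\max(z_{ij}^\circ)^2=o(N)$. By strong convexity,
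\[
\min_\gamma F_X(\gamma)\ge F_X(\gamma^\circ)-\frac{|\nabla F_X(\gamma^\circ)|^2}{4B^2},\qquad
\nabla F_X(\gamma^\circ)=-2\sum_{i,j}(X_{ij}-\mu_{ij})z^\circ_{ij}a_{ij}.
\]
By \eqref{eq:final} and \eqref{eq:center}, for large $N$ every vector $y'$ satisfies $\Var\ip{y'}X\le2\sum\mu_{ij}(y_{ij}')^2$. Applying this to each coordinate of the gradient gives $\E|\nabla F_X(\gamma^\circ)|^2=O(N)$. Applying it to $y'_{ij}=(z^\circ_{ij})^2$ gives $\Var F_X(\gamma^\circ)=o(N^2)$. Hence $N^2\widehat V\ge F_\mu(\gamma^\circ)-o_p(N)$. The lower bound on $\widehat V$ follows, because
\[
F_\mu(\gamma^\circ)\ge q_\mu(z^\circ)+B^2|\gamma^\circ|^2\ge N^2\sigma_B^2 .
\]
For the upper bound, set the coefficients of the counts to zero and use the two added rows of $A$ to fit the two arm means. These coefficients are bounded, so
\[
\widehat V\le\frac{(N_1-1)s_1^2}{N_1^2}+\frac{(N_0-1)s_0^2}{N_0^2}+O(B^2/N^2)\le\widehat V_{\mathrm{BF}}+o(1/N).
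\]
This completes the proof. \qed

\end{document}
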